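\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\hJ}{\hat J}

\begin{document}

\title{\bf Zero-temperature recall of a whole sequence in diluted neural networks with weak static synaptic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic mean-field theory of sequence processing networks describes a fixed number of time steps, whereas the stored cycle has $p=\alpha N$ patterns. The theory is proved here to hold during any fixed number of complete cycles of the deterministic ($T=0$) dynamics, for binary patterns and symmetric dilution with any fixed connectivity. It is assumed that the couplings carry a static Gaussian noise of arbitrarily small fixed strength, and that the mean-field recursion tends to a stable fixed point. This yields the sharp capacity for the recall of the whole sequence, which tends to $0.269$ in the fully connected network as the noise vanishes. Different passes through the cycle are shown to differ on a finite fraction of the neurons.
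\end{abstract}

\section{Introduction}

A network of $N$ binary neurons with an asymmetric Hebbian rule can store a cycle of $p=\alpha N$ patterns. D\"uring, Coolen and Sherrington \cite{DCS} solved its dynamics by path integrals and found the critical capacity $\alpha_c\simeq0.269$ at zero temperature. The transients were studied in \cite{KO}, and higher-order couplings in \cite{MSM}. Theumann \cite{Th} extended the theory to symmetric dilution, which acts as a static Gaussian noise in the couplings \cite{So}. He found the equations to be those of the layered feed-forward network \cite{DKM}.

These works take $N\to\infty$ at fixed time, so they follow a vanishing fraction of the sequence. In the layered network every step meets new couplings. In the recurrent network one matrix is used $\alpha N$ times, and a single exceptional step may end the recall. The usual rigorous forms of mean-field dynamics also concern fixed times \cite{MS,Bo,BM}. For message passing algorithms they have been extended to about $\log N/\log\log N$ steps \cite{RV}, and in particular estimation problems to $N/{\rm polylog}\,N$ steps \cite{LW}; see also \cite{Ha}. Estimates that are uniform over the states, like Newman's for the Hopfield model \cite{Ne}, hold at all times but lose the threshold. At $T=0$ there is the further difficulty that the dynamics is chaotic and has no thermal noise to average over.

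We prove here that the layered-network equations describe the recurrent network at $T=0$ during any fixed number of complete cycles, whenever their solution tends to a stable fixed point. We need one addition to the model of \cite{Th}: an independent static Gaussian noise in the couplings, of arbitrarily small strength $\varepsilon>0$. It is drawn once, so the dynamics remains deterministic. We know of no earlier proof that a deterministic Hebbian network reaches the end of its sequence up to the mean-field threshold.

There are two main ideas. First, the states that lead to a failure are sparse even at very short distances, so that a little unpredictability on a small set of neurons suffices to avoid them. Second, the trajectory does not exhaust the randomness of the couplings. Given its past, the next state remains unpredictable. Each of these facts is used to propagate the other.

Several tools are borrowed. They are Gaussian conditioning \cite{Bo,BM}, entropy counting in the spirit of \cite{BS}, Lindeberg replacement \cite{Ch}, and the Gaussian character of typical projections \cite{Su}. The square-root growth of small distances is known from the layered network \cite{DM}. Our mean orbits are analogues of the equations in \cite{MeS,Bo}.

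The paper is arranged as follows. Sec.~2 contains the model, the results and the thermodynamic limit. In Sec.~3 we derive the single-site relations and show that the stationary state is isolated. The whole sequence is treated in Sec.~4, and Sec.~5 contains our conclusions.

\section{The model}

\subsection{Defining relations}

Fix $\alpha>0$, $0<c\le1$ and $\varepsilon>0$, and let $p=\lfloor\alpha N\rfloor$. The patterns $\xi^\mu$, with $\mu$ taken modulo $p$, have independent unbiased entries $\pm1$. The couplings are
\begin{equation}
A_{ij}=\frac{c_{ij}}{c}J_{ij}+\frac{\varepsilon}{\sqrt N}\,w_{ij},\qquad
J_{ij}=\frac1N\sum_{\mu}\xi_i^{\mu+1}\xi_j^\mu .
\end{equation}
Here $c_{ij}=c_{ji}$ is $1$ with probability $c$ and $0$ otherwise, $c_{ii}=0$, and the $w_{ij}$ are standard Gaussian. Apart from the symmetry of $c_{ij}$, all these variables are independent. The dynamics is
\begin{equation}
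h(t)=A\sigma(t),\qquad \sigma_i(t+1)=\sgn h_i(t).
\end{equation}
The cue is $\sigma_i(0)=\chi_i\xi_i^0$, where the $\chi_i$ are deterministic signs whose average tends to $m_0\in[0,1]$.

We write $\langle x,y\rangle=N^{-1}\sum x_iy_i$ and $\|x\|^2=\langle x,x\rangle$, both in $\mathbb R^N$ and in $\mathbb R^p$. The letter $z$ denotes a standard Gaussian variable independent of everything else, and
$$f_v(y)=\E\sgn(y+\sqrt v\,z),\qquad \Delta^2=\alpha\frac{1-c}{c}+\varepsilon^2 .$$
Constants $C$ may change from line to line. Distances between laws are Prokhorov distances unless stated otherwise, and w.h.p.\ means with probability tending to one.

\subsection{The macroscopic observables}

The recursion of \cite{DKM,Th} at $T=0$ reads
\begin{equation}
m_{t+1}=f_{D_t}(m_t),\qquad R_{t+1}=\alpha+U_t^2R_t,\qquad R_0=\alpha, \label{mf}
\end{equation}
where $D_t=R_t+\Delta^2$ is the variance of the noise and $U_t=f'_{D_t}(m_t)$ is the response. A fixed point $(m,R)$, with the corresponding $D$ and $U$, is {\em stable} if it attracts a neighborhood uniformly. Note that $R=\alpha/(1-U^2)$ and $U<1$. Put
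$$\psi(\rho)=\E\,\sgn(m+\sqrt D z_1)\sgn(m+\sqrt D z_2),$$
where $z_1,z_2$ are standard Gaussians with correlation $\rho$. We shall see that $q=\psi(q)$ has a unique solution $q\in[0,1)$.

\begin{theorem}
Let $\varepsilon>0$ and $M<\infty$ be fixed, and suppose that the solution of (\ref{mf}) tends to a stable fixed point.

(a) $\max_{t\le Mp}|\langle\xi^t,\sigma(t)\rangle-m_t|\to0$ in probability.

(b) For every $\eta>0$ there is a $t_0$ such that w.h.p.\ $|\langle\sigma(t),\sigma(t')\rangle-q|\le\eta$ for all $t_0\le t'<t\le Mp$ with $t\equiv t'$ modulo $p$.
\end{theorem}

For $y>0$ let $D(y)=(f_1(y)/y)^2$ and $U(y)=yf_1'(y)/f_1(y)$, and define
\begin{equation}
\alpha_c(c,\varepsilon)=\max_{y>0}\frac{D(y)-\varepsilon^2}{[1-U(y)^2]^{-1}+(1-c)/c}. \label{ac}
\end{equation}
Then $\alpha_c(1,0)\simeq0.269$ is the value of \cite{DCS}.

\begin{theorem}
Let $0<\varepsilon^2<2/\pi$. If $\alpha<\alpha_c(c,\varepsilon)$ and $m_0$ is close enough to $1$, Theorem 1 applies with $\inf_tm_t>0$, so every pattern is recalled in each of the $M$ cycles. If $\alpha>\alpha_c(c,\varepsilon)$, it applies for every $m_0$, and $m_t\to0$.

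Moreover, if $\alpha<\alpha_c(c,0)$ and $\sigma(0)=\xi^0$, there is a sequence of noise strengths $\varepsilon_N\to0$ for which $\min_{t\le Mp}\langle\xi^t,\sigma(t)\rangle$ exceeds a positive constant w.h.p.
\end{theorem}

\subsection{The thermodynamic limit}

Let $G$ be the $p\times N$ matrix $(\xi_i^\mu/\sqrt N)$ and let $(Sy)_{\mu+1}=y_\mu$, so that $J=G^TSG$. Put $W=A-J$. In the {\em Gaussian model}, $G$ and $W$ have instead independent centered Gaussian entries, of variances $1/N$ and $\Delta^2/N$.

Let $\mathcal Q_N$ be the event that $G$ and $W$ have operator norms at most $C$, that $\max|J_{ij}|\le N^{-0.49}$, and that
\begin{equation}
\sup_{|a_i|,|b_j|\le1}N^{-2}\Big|\sum a_ib_jX_{ij}\Big|=o(1) \label{cut}
\end{equation}
at a fixed slow rate, for $X_{ij}=NJ_{ij}^2-\alpha$ and for $X_{ij}=NJ_{ij}J_{ji}$. This event holds w.h.p. The first bounds are standard; for $W$ one conditions on the patterns and applies \cite{BH} to the two triangular parts. The fourth power of the supremum in (\ref{cut}) is at most $N^{-4}\sum X_{ij}X_{ij'}X_{i'j}X_{i'j'}$. The mean of this sum tends to zero, because distinct off-diagonal entries of $\sqrt NJ$ tend, with all moments, to independent Gaussians.

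Take a sequence of realizations in $\mathcal Q_N$ with $N\to\infty$, and a nonprincipal ultrafilter. Its {\em limit space} is the ultraproduct $\Omega$ of the sets of sites, with the atomless Loeb probability measure \cite{Lo}. A sequence of vectors of bounded norm has a pointwise limit in $H=L^2(\Omega)$, and joint laws are the limits of empirical laws. Every bounded variable is the limit of a uniformly bounded sequence. The pattern indices are treated in the same way.

Each of $G,G^T,S,W,A$ induces a bounded operator, defined first on uniformly bounded sequences and denoted by the same letter. We write $\hJ$ for the product of the induced operators $G^T$, $S$ and $G$. It omits the condensed patterns, which occupy a null set of indices.

\begin{lemma}\label{limit}
There is a countable list of conditions, invariant under cyclic relabeling of the patterns, each of which fails on $\mathcal Q_N$ with exponentially small probability. Call a sequence regular if it satisfies each condition eventually. In the limit space of a regular sequence the following holds.

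(i) There is a closed subspace $\cE\subset H$ of centered variables, independent of $\chi$ and containing every $\xi^\mu$, on which $\|\rho\|_{10}\le C\|\rho\|$. Moreover
\begin{equation}
A=\Pi+\hJ+W,
\end{equation}
where $\Pi$ is the projection $P_\cE$ followed by an isometry of $\cE$ that takes $\xi^\mu$ to $\xi^{\mu+1}$.

(ii) Let $\omega$ be a finite tuple from $\cE\cup\{\chi\}$ and $x$ a finite tuple of bounded variables. Let $O$ be a neighborhood of the law of $(\omega,x,\hJ x,Wx)$, and let $\iota>0$. For infinitely many $N$ there is a deterministic $\omega^N$ with the following property. With probability at least $e^{-\iota N}$, the Gaussian model admits vectors $x^N$, bounded by $\|x\|_\infty+1$, such that the empirical law of $(\omega^N,x^N,Jx^N,Wx^N)$ lies in $O$.
\end{lemma}

\begin{proof}
A {\em test} is a function $\Psi=-\sum_l(\text{average of }\phi_l-\kappa_l)^2$, with finitely many terms and rational $\kappa_l$. Each $\phi_l$ belongs to a countable dense family of smooth functions of compact support. It is evaluated either at $(\omega_i,x_i,(G^TSy)_i,(Wx)_i)$ or at $(Gx-y)_\mu$. Let $\Phi$ be the maximum of $\Psi$ over tuples of vectors $x,y$ with entries in a given finite set of rationals.

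For each test and each rational $\iota>0$ we impose two conditions. They concern all tuples $\omega$ made of $\chi$ and of vectors $G^Ty'$, where $\|y'\|\le1/\iota$ and $y'$ has at most $\iota'N$ nonzero entries. First, $\Phi$ is within $\iota$ of its mean in the Gaussian model with $\omega$ held fixed. Second, the averages of those $\phi_l$ that involve only $\omega$ are within $\iota$ of their means at fixed $y'$. We show that both hold up to an exponentially small probability if $\iota'$ is small.

Fix the $y'$. The second condition then follows from Hoeffding's inequality. For the first, $\Phi$ differs by $O(1/\lambda)$ from $F=(\lambda N)^{-1}\log\sum_{x,y}e^{\lambda N\Psi}$. At fixed $\lambda$, the first three derivatives of $F$ in the matrix entries are $O(1/N)$.

Keep the patterns fixed, and replace the pairs $(W_{ij},W_{ji})$ one by one with Gaussian pairs of the same covariance. The mean of $F$ changes by $O(N^{-0.47})$, the diagonal being negligible. Up to $O(1/N)$, the derivatives $N\partial_{ij}^2F$ and $N\partial_{ij}\partial_{ji}F$ are Gibbs averages of finite sums of bounded products $a_ib_j$. By (\ref{cut}), Gaussian interpolation to independent entries of variance $\Delta^2/N$ therefore costs $o(1)$.

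Next condition on the rows of $G$ that enter $\omega$, and replace them elsewhere in $\Psi$ with independent copies. This costs $O(\sqrt{\iota'})$. Now replace the entries of $G$ with Gaussians, one by one. At each stage, bounded differences or Gaussian concentration bound the probability of a fixed deviation from the mean by $e^{-N/C}$, with $C$ independent of $\iota'$. A net for the $y'$ has $e^{o(1)N}$ elements as $\iota'\to0$, so a union bound completes the argument.

(i) Let $\cE$ consist of the limits of $G^Ty'$, where $y'$ has bounded norm and $o(N)$ nonzero entries. It is closed, by a diagonal argument. By the second condition its elements are distributed as limits of Rademacher sums, independently of $\chi$. Hence Khintchine's inequality applies, and the norm of such an element is $\lim\|y'\|$. For bounded $x$, truncation at a slowly growing level gives $Gx=y+y'$, with $y$ uniformly square integrable and $y'$ as above. Taking inner products with elements of $\cE$ shows that $P_\cE x$ is the limit of $G^Ty'$. The isometry is $G^Ty'\mapsto G^TSy'$.

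(ii) We may assume that $x$ has finitely many rational values. For small $\iota_1$, choose $\ell\ge1$ and a finitely valued $y$ bounded by $\ell$, such that $\|Gx-y\|\le\iota_1$ and $|Gx-y|\le\iota_1/2$ outside a set of measure less than $\iota_1/\ell^2$. By the first condition, the Gaussian model admits w.h.p.\ vectors for which $(\omega,x,G^TSy,Wx)$ has nearly the required law, and $|Gx-y|\le\iota_1$ outside a set $I$ of at most $\iota_1N/\ell^2$ rows. Fixing $I$ costs a factor $e^{-o(1)N}$ as $\iota_1\to0$. Now resample the rows in $I$. This changes $G^TSy$ by $O(\sqrt{\iota_1})$ and makes $\|Gx-y\|=O(\sqrt{\iota_1})$.
\end{proof}

Events inside $\mathcal Q_N$ whose probability is at least $N^{-2}$ for infinitely many $N$ contain a regular sequence. This is how statements about limit spaces will be turned into estimates of probabilities. From now on all limit spaces come from regular sequences, and no constant depends on the sequence.

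\section{Dynamic mean-field theory}

\subsection{Single-site relations}

A {\em profile} is the joint law of an {\em input}, which is a finite tuple of random variables, and of triples $(x_s,\hJ x_s,Wx_s)$, $0\le s\le k$. We keep this notation for weak limits of profiles. A profile is {\em causal} if each $x_s$ is a Borel function of the input and of $(\hJ x_r,Wx_r)_{r<s}$.

A profile is {\em $\beta$-Gaussian} if the following holds on an extended probability space. There are a finite-dimensional space $\Gamma$, and linear maps $Z,Z'$ on the span of the $x_s$, with $Zx\in\Gamma$ and $Z'x\perp\Gamma$. The elements of $\Gamma$ and the $Z'x$ are jointly Gaussian, centered and independent of the input. Finally,
\begin{gather}
\|\hJ x-Zx\|+\|Wx-Z'x\|\le\beta\|x\|,\qquad \|Z'x\|=\Delta\|x\|, \label{g1}\\
\big|\,\|Zx\|^2-\alpha\|x\|^2-\|P_\Gamma x\|^2\big|\le\beta\|x\|^2. \label{g2}
\end{gather}
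The property passes to subfamilies. It also passes to weak limits along which the $x_s^2$ are uniformly integrable, since $\Gamma$ may be reduced to the span of the $Zx_s$ and the $P_\Gamma x_s$.

\begin{lemma}\label{gauss}
Let $B\ge0$ be small. Let $\omega$ denote a finite tuple from $\cE\cup\{\chi\}$, and $a$ a finitely valued variable of Shannon entropy at most $B$.

(a) A causal profile with input $(\omega,a)$ is $C\sqrt B$-Gaussian.

(b) Let $b$ be any finite tuple of variables on $\Omega$. Let $(x^j_s)_{s\le k}$ be uniformly bounded families that tend weakly to $0$ in $H$ as $j\to\infty$. Give them inputs $(\omega^j,a^j,b)$, where the $a^j$ have a common finite range. If their profiles tend to a causal profile, that profile is $C\sqrt B$-Gaussian.

Neither $C$ nor the smallness required of $B$ depends on $k$.
\end{lemma}

\begin{proof}
We may take $B>0$. Call the profile $\cL$, and suppose first that its $x_s$ are bounded and that the conclusion fails.

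{\em Step 1.} Consider the Gaussian model with a deterministic input. Let uniformly bounded vectors $x_s$ be chosen as functions of the earlier $Jx_r,Wx_r$. We claim that $\cL$ has a neighborhood $O$ such that, for large $N$ and all such choices,
\begin{equation}
\Pr(\text{the empirical profile lies in }O)\le e^{-2BN}. \label{ld}
\end{equation}
Otherwise (\ref{ld}) fails along a sequence of $N$, with neighborhoods shrinking to $\cL$.

For the following linear estimates, replace the $x_s$ by their Gram--Schmidt vectors, adding a new direction in case of dependence. Let $X_s$ be the span of $x_0,\dots,x_s$, let $Y_s=SGX_s$, and let $y_0,\dots,y_s$ be the successive orthonormal basis of $Y_s$. Define linear maps by
$$\ell_1x_s=P^\perp_{Y_{s-1}}Gx_s,\qquad \ell_2y_s=P^\perp_{X_s}G^Ty_s .$$
Evaluation on the bases gives
\begin{equation}
G=\ell_1+\ell_2^*\ \text{on }X_k,\qquad G^T=\ell_2+\ell_1^*\ \text{on }Y_k,\qquad \ell_2^*X_s\subset Y_{s-1}. \label{dec}
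\end{equation}

Complete $\ell_1x_s$ and $\ell_2y_s$ with independent Gaussians in the finitely many missing directions. By Gaussian conditioning, the completed vectors and the $Wx_s/\Delta$ are independent standard Gaussian vectors. Call a collection $(g_s,g'_s,g''_s)$ {\em ideal} if it has two properties, up to suitable $o(1)$ errors:
\begin{itemize}
\item $\langle S^jg_r,g_s\rangle=\alpha\delta_{j0}\delta_{rs}$ for $0\le j\le k+2$;
\item the empirical law of $(g',g'')$ is standard Gaussian and independent of the input, with the corresponding second moments.
\end{itemize}
Ideal collections have probability at least $1/2$. Put $\beta^2=6B$. By Gaussian concentration, outside an event of probability $e^{-3BN+o(N)}$, our vectors are within total distance $\beta$ of an ideal collection and the completions have total norm at most $\beta$. Choose a realization with these properties whose profile lies in the given neighborhood. Define $\bar\ell_1x_s=g_s$ and $\bar\ell_2y_s=g'_s$, so that $\|\ell_i-\bar\ell_i\|\le2\beta$.

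Let $\mathcal K_s$ be the span of the $S^jg_r$ with $1\le j\le s+1$ and $r\le k$. It is asymptotically orthogonal to the $g_r$. Let $\epsilon_s$ be the largest distance from a unit vector of $Y_s$ to $\mathcal K_s$, with $\epsilon_{-1}=0$. For a unit $x\in X_s$, Eq.~(\ref{dec}) gives
\begin{align}
\|Gx\|^2&=\alpha+\|\ell_2^*x\|^2+O(\beta+\epsilon_{s-1}), \label{norm}\\
{\rm dist}(SGx,\mathcal K_s)&\le2\beta+\epsilon_{s-1}\|\ell_2^*x\|. \nonumber
\end{align}
Since $\|\ell_2^*x\|\le1+C\beta$, it follows that
$$\epsilon_s\le C\beta+(1+\alpha/2)^{-1/2}\epsilon_{s-1}$$
as long as $\beta$ and $\epsilon_{s-1}$ are small. By induction $\epsilon_s\le C\beta$, uniformly in $s$.

Hence $\ell_1^*$ has norm $O(\beta)$ on $Y_k$, which expresses the absence of a retarded self-interaction. Thus $Jx=\bar\ell_2SGx+O(\beta)\|x\|$. Put $Zx=\bar\ell_2SGx$ and $Z'x_s=\Delta g''_s$, and let $\Gamma$ be the span of the $g'_s$. In the limit we obtain (\ref{g1}), while (\ref{norm}) gives (\ref{g2}), both with $C\sqrt B$. This contradiction proves (\ref{ld}).

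{\em Step 2.} Approximate in $L^2$ the Borel functions that define $x_k,x_{k-1},\dots,x_0$ by bounded Lipschitz functions, in this order. Choose each accuracy small in terms of the Lipschitz constants already obtained. These functions define a recursive {\em scheme}, which produces vectors from an input. Induction on $s$ gives a neighborhood $O'$ of $\cL$ with the following property. If the matrices have norms at most $C$, and some bounded vectors have their profile in $O'$, then the output of the scheme on the same input has its profile in $O$. The same approximation, carried out in $H$, reduces (a) to bounded $x_s$.

{\em Step 3.} We apply Lemma \ref{limit}(ii), counting the finitely valued inputs among the $x$. At most $e^{3BN/2}$ vectors have an empirical law close to that of $a$. In case (a), Step 2 and (\ref{ld}) give $\frac12e^{-\iota N}\le e^{3BN/2}e^{-2BN}$, which is false for small $\iota$.

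In case (b), round $b$ to finitely many values, so finely that the profiles with large $j$ remain well inside $O'$. There are then at most $e^{C_bN}$ possible vectors $b$. Take $n\gg(C_b+1)/B$ and $n'\gg n$. Select $n'$ families with $|\langle x^j_s,x^{j'}_r\rangle|<1/n'$ for $j\ne j'$. With probability at least $e^{-N}$, the Gaussian model contains such families, with a common $b$ and with profiles well inside $O'$.

We run the scheme $n$ times. Suppose that the earlier runs have revealed $G$ and $W$ on a subspace $X$, and $G^T$ on a subspace $Y$. The next run uses matrices that agree with $G$ and $W$ on the blocks $P_Y^\perp GP_X^\perp$ and $WP_X^\perp$, and have new independent entries elsewhere. Given the past, they form a fresh Gaussian model. For fixed inputs, all $n$ outputs therefore lie in $O$ with probability at most $e^{-2nBN}$.

If the $n'$ families exist, however, the inputs can w.h.p.\ be chosen so that this happens. The space
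$$X+G^TY+G^TS^{-1}Y+G^TS^{-1}GX$$
has dimension $O(n)$. By near orthogonality, one of the families has projections of squared norm $O(n/n')$ on it. For this family $P_Xx_s$, $P_YGx_s$, $P_YSGx_s$ and $P_XJx_s$ are small. The new independent entries also contribute little to its fields. Its profile for the new matrices thus remains in $O'$, and Step 2 applies to its input. A union bound over the inputs gives
$$\tfrac12e^{-N}\le e^{C_bN}\big(n'e^{3BN/2}e^{-2BN}\big)^n,$$
which is false.
\end{proof}

\subsection{Equations for the dynamics}

Let $H_0$ be the closure of the set of members of causal families with constant $a$. Such families can be concatenated. Hence $H_0$ is a subspace that contains $\cE$ and is preserved by $\hJ$, by $W$ and by Lipschitz functions. By Lemma \ref{gauss}(a), its finite tuples have $0$-Gaussian profiles. In particular, the variables $\hJ x$ and $Wx$ with $x\in H_0$ are jointly Gaussian and independent of $\cE$.

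A {\em mean orbit} is a sequence of variables $u_s\in H$ with $|u_s|\le1$, and of numbers $r_s\ge0$, such that
\begin{equation}
u_{s+1}=f_{v_s}(Au_s),\qquad r_{s+1}=\alpha(1-\|u_{s+1}\|^2)+U_s^2r_s. \label{mean}
\end{equation}
Here $v_s=r_s+\Delta^2(1-\|u_s\|^2)$, and $U_s$ is twice the density of $Au_s+\sqrt{v_s}z$ at zero. One may think of $u_s$ as the average of an ensemble of states whose fields fluctuate with variance $v_s$.

For a mean orbit in $H_0$, put $\Sigma_s=\Pi u_s$, $R_s=r_s+\|\hJ u_s\|^2$ and $D_s=R_s+\Delta^2$. Gaussian integration by parts gives $P_\Gamma u_{s+1}=U_s\hJ u_s$. Conditioning on $\cE$ and using (\ref{g2}), we find
\begin{equation}
\Sigma_{s+1}=\Pi f_{D_s}(\Sigma_s),\qquad R_{s+1}=\alpha+U_s^2R_s,\qquad U_s=\E f'_{D_s}(\Sigma_s). \label{sig}
\end{equation}
For $\Sigma_s=m_s\xi^{s+1}$ this is (\ref{mf}). The mean orbit with $u_0=\chi\xi^0$ and $r_0=0$ has $v_s=0$, $\Sigma_0=m_0\xi^1$ and $R_0=\alpha$. Its fields have no atoms, so it is the limit of the trajectory. This proves (\ref{mf}) at fixed times, with $h(t)$ distributed as $m_t\xi^{t+1}+\sqrt{D_t}z$.

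Consider two mean orbits $u,u'$ in $H_0$, possibly equal, that both sit at the fixed point $(m,R)$. By polarization of (\ref{g2}), the overlaps $q_s=\langle u_s,u'_s\rangle$ and $Q_s=\langle\hJ u_s,\hJ u'_s\rangle$ satisfy
\begin{equation}
q_{s+1}=\psi\Big(\frac{Q_s+\Delta^2q_s}{D}\Big),\qquad Q_{s+1}=\alpha q_{s+1}+U^2Q_s. \label{pair}
\end{equation}

The Hermite expansion gives $\psi(\rho)=\sum a_k^2\rho^k$ with $\sum a_k^2=1$. Also, $\psi'(\rho)$ is $4D$ times the joint density of the two fields at the origin, so it is positive and diverges as $\rho\to1$. By convexity on $[0,1]$, the solution $q\in[0,1)$ exists and is unique. Moreover $\psi(\rho)>\rho$ on $(-1,q)$ and $\psi(\rho)<\rho$ on $(q,1)$. With $v=D(1-q)$, we have
\begin{equation}
\psi'(q)=D\,\E f_v'(m+\sqrt{Dq}\,z)^2<1. \label{AT}
\end{equation}

\begin{lemma}\label{forget}
A bounded solution of (\ref{pair}) on $s\le0$ with $\sup|q_s|<1$ equals $(q,Rq)$.
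\end{lemma}

\begin{proof}
We have $Q_s=\alpha\sum_{j\ge0}U^{2j}q_{s-j}$, so the argument of $\psi$ is a weighted average of the $q_r$. Hence $\sup q_s\le\psi(\sup q_s)$ and $\inf q_s\ge\psi(\inf q_s)$.
\end{proof}

Let $u_s^{(L)}$ be the value at time $s$ of the mean orbit started at time $s-L$ from $(m\xi^{s-L},R-\alpha m^2)$. Put $h_s^{(L)}=Au_s^{(L)}$. This orbit sits at the fixed point, and (\ref{pair}) keeps its squared norm at most $q$, since $m^2=\psi(0)\le q$. Its variances $v_j$ are positive deterministic numbers. The same formulas therefore define $h_s^{(L)}$ at finite $N$, as a vector that depends on $s$ only modulo $p$.

By Lemma \ref{forget} and compactness, $\langle u_s^{(L)},u_s^{(L')}\rangle\to q$ as $L,L'\to\infty$. Hence $u_s^{(L)}$ converges, at the same rate in all limit spaces, to a {\em reference orbit} $\bar u_s\in H_0$, with $r_s=R(1-q)$ and $v_s=v$. Its field $\bar h_s=A\bar u_s$ is $m\xi^{s+1}$ plus an independent Gaussian of variance $Dq$. Let $\cL_*$ be the law of $(\xi^{s+1},\bar h_s,\bar h_s+\sqrt vz)$.

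The trajectory and the reference orbit satisfy (\ref{pair}) with errors that vanish as $t\to\infty$, and $|q_t|\le\sqrt q$. Lemma \ref{forget} then gives
\begin{equation}
\text{law of }(\xi^{t+1},\bar h_t,h(t))\longrightarrow\cL_*\qquad(t\to\infty). \label{start}
\end{equation}

\subsection{The stationary state}

We first deduce Theorem 2 from Theorem 1.

\begin{proof}[Proof of Theorem 2]
In (\ref{mf}) we have $R_{t+1}=\alpha+\frac2\pi e^{-m_t^2/D_t}R_t/D_t$. For $m\ge0$ the map therefore preserves the coordinate order of $(m,-R)$. Its fixed points with $m>0$ are the points $X(y)=(f_1(y),D(y)-\Delta^2)$ at which
$$\varphi(y):=(D(y)-\Delta^2)(1-U(y)^2)=\alpha .$$
Also, $\varphi(y)>\alpha$ exactly when the quotient in (\ref{ac}) exceeds $\alpha$, and likewise for equality.

The function $\varphi$ vanishes at both ends of the interval on which it is positive. We show that it has only one critical point there. Put $x=y^2$ and $g(x)=1/U(y)=\sum_{k\ge0}x^k/(2k+1)!!$, so that $2xg'=(x-1)g+1$. The equation $\varphi'=0$ becomes
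$$\frac{D(y)}{D(y)-\Delta^2}=\frac{2x}{g-1}\cdot\frac{g'}{g^2-1}.$$
The left side increases, and the first factor on the right decreases. So does the second, since comparison of coefficients gives $g''/g'<1/2<2/3\le2g'/g$.

For $\alpha<\alpha_c$ there are thus two roots $y_-<y_+$. If $y_-<y<y_+$, the iterates of $X(y)$ increase to $X(y_+)$. Those of $(1,\alpha)$ decrease to it. The order interval between these two points is a uniformly attracted neighborhood of $X(y_+)$. It contains $(m_0,\alpha)$ when $m_0\ge f_1(y)$, and then $m_t\ge f_1(y)$ for all $t$.

For $\alpha>\alpha_c$ the only fixed point has $m=0$. Its Jacobian has eigenvalues $U$ and $U^2\Delta^2/D$, both less than one. Comparison with the orbits of $(1,\alpha)$ and $(0,\alpha+1)$ shows that it attracts every cue.

If $\alpha<\alpha_c(c,0)$, one value of $y$ serves for all small $\varepsilon$. The last assertion follows by letting $\varepsilon_N\to0$ slowly.
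\end{proof}

From now on $(m,R)$ is the stable fixed point of Theorem 1. The next lemma says that the reference orbit is isolated among all mean orbits, however these depend on the couplings.

\begin{lemma}\label{rigid}
For every $\kappa>0$ there is an $\eta_0>0$ with the following property. Let $(u_s,r_s)_{s\le0}$ be a mean orbit with $\|u_s\|^2\le1-\kappa$ and $r_s\le1/\kappa$. Suppose that for all $s<0$ the law of $(\xi^{s+1},\bar h_s,Au_s+\sqrt{v_s}z)$ is within $\eta_0$ of $\cL_*$. Then $u_s=\bar u_s$ and $v_s=v$ for all $s\le0$.
\end{lemma}

\begin{proof}
{\em Step 1.} We show that
\begin{equation}
\sup_{s<0}\big(\|u_s-\bar u_s\|+|r_s-R(1-q)|\big)\le\eta', \label{near}
\end{equation}
where $\eta'\to0$ as $\eta_0\to0$. Otherwise, shift an offending time to zero, let $\eta_0\to0$, and take limits of the numbers and of the joint laws. In the limit $v_s\ge\Delta^2\kappa$, and the laws in the statement equal $\cL_*$.

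Division of characteristic functions shows that $Au_s-m\xi^{s+1}$ is Gaussian of variance $D-v_s$, independent of $\xi^{s+1}$. Therefore $U_s=U$, and $(\|u_s\|^2,R-r_s)$ solves (\ref{pair}). Lemma \ref{forget} gives $r_s=R(1-q)$ and $v_s=v$. Since $Au_s-\bar h_s+\sqrt vz$ is centered with variance $v$, we obtain $Au_s=\bar h_s$. Hence $u_{s+1}=\bar u_{s+1}$, a contradiction.

{\em Step 2.} Let $P_s$ and $P'_s$ project orthogonally to $\hJ\bar u_s$ and to $W\bar u_s$, respectively. Put $T_s=P_s\hJ+P'_sW$. We claim that there are $n$ and $\iota>0$ such that
\begin{equation}
\|\vartheta_{s_0+n-1}T_{s_0+n-1}\cdots\vartheta_{s_0}T_{s_0}\|\le\tfrac12 \label{contr}
\end{equation}
for all multipliers with $|\vartheta_s|\le C$ and $\|\vartheta_s-f_v'(\bar h_s)\|\le\iota$.

Fix a small $B>0$. Round $\vartheta_s-f'_v(\bar h_s)$ toward zero to a multiple of $\sqrt\iota$. As $\iota\to0$ at fixed $n$, the change in the product and the entropy of the rounded differences both tend to zero. We may thus assume that these differences have joint entropy at most $B/2$.

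Let $e_{s_0}$ be finitely valued, with entropy at most $B/2$, and put $e_{s+1}=\vartheta_sT_se_s$. The family $(\bar u_s,e_s)$ is an $L^2$ limit of parts of causal families, obtained by using $u_s^{(L)}$ in place of $\bar u_s$. By Lemma \ref{gauss}(a) it is $\beta$-Gaussian with $\beta=C\sqrt B$.

Let $\gamma_1$ be the component of $Ze_s$ orthogonal to $Z\bar u_s$, and $\gamma_2$ that of $Z'e_s$ orthogonal to $Z'\bar u_s$. They are independent of $\vartheta=f_v'(m\xi^{s+1}+Z\bar u_s+Z'\bar u_s)$. If $\iota\le\beta$, then $\|\vartheta_s-\vartheta\|_4\le C\sqrt\beta$. H\"older's inequality and (\ref{g1}) give
$$e_{s+1}=\vartheta(\gamma_1+\gamma_2)+O(\sqrt\beta)\|e_s\| .$$
Moreover $P_\Gamma[\vartheta(\gamma_1+\gamma_2)]=(\E\vartheta)\gamma_1$. By (\ref{g2}) and (\ref{AT}), up to errors $C\sqrt\beta\|e_s\|^2$,
\begin{align*}
\|e_{s+1}\|^2&\le\psi'(q)\big(\|Ze_s\|^2+\Delta^2\|e_s\|^2\big)/D,\\
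\|Ze_{s+1}\|^2&\le\alpha\|e_{s+1}\|^2+U^2\|Ze_s\|^2 .
\end{align*}
This nonnegative linear recursion strictly decreases both coordinates of the vector $(1,R)$. For small $B$, chosen independently of $n$, we conclude that $\|e_{s_0+n}\|\le Ce^{-n/C}\|e_{s_0}\|$.

Any unit vector of $H$ is within $1/2$ of a finitely valued $e$ with $\|e\|\le1$ and values in $\frac14\mathbb Z$. The entropy of such an $e$ is bounded by an absolute constant. Split $\Omega$ into $n_0$ sets of equal measure, independent of $e$. The restriction of $e$ to each set has entropy $O(n_0^{-1}\log n_0)$, which is at most $B/2$ for large $n_0$. By linearity, the norm of the product is at most $2n_0Ce^{-n/C}$. Taking $n$ large proves (\ref{contr}).

{\em Step 3.} Let $s_0+n<0$, and let $e_{s_0}$ be the component of $u_{s_0}$ orthogonal to $H_0$. Define
$$e_{s+1}=f_{v_s}(Au_s)-f_{v_s}(Au_s-T_se_s).$$
If $u_s-e_s\in H_0$, then $Au_s-T_se_s\in H_0$, and hence $u_{s+1}-e_{s+1}\in H_0$. Also $e_{s+1}=\vartheta_sT_se_s$, where $\vartheta_s$ is a difference quotient of $f_{v_s}$. By (\ref{near}), these multipliers qualify for (\ref{contr}) when $\eta'$ is small. So the distance from $u_s$ to $H_0$ is halved every $n$ steps. Letting $s_0\to-\infty$ shows that the orbit lies in $H_0$.

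We may now use (\ref{sig}). Write $\Sigma_s=m_s\xi^{s+1}+\rho_s$ with $\rho_s\perp\xi^{s+1}$. Since $f'_{D_s}$ is even and $\|\rho_s^2\|\le C\|\rho_s\|^2$, Taylor's formula gives $\|\rho_{s+1}\|\le(U+C\eta')\|\rho_s\|$. Thus $\rho_s=0$. Then $(m_s,R_s)$ solves the recursion in (\ref{mf}) and stays near the fixed point for all $s<0$. By stability it equals that point. Finally, Lemma \ref{forget} gives $\|u_s\|^2=\langle u_s,\bar u_s\rangle=\|\bar u_s\|^2=q$, which proves the assertion.
\end{proof}

\section{Recall of the whole sequence}

We shall use twice the elementary Gaussian tail bound
\begin{equation}
\Pr(|y+z|\le1)\le C\,[1-f_1(y)^2]^{0.99}\qquad(y\in\mathbb R). \label{tail}
\end{equation}
Let $4\gamma>0$ be a lower bound on $[-1,1]$ for the densities of $\pm m_t+\sqrt{D_t}z$, valid for all $t$. For $0<d<1$, let $\mathcal S$ be the set of laws that are convolutions with $N(0,d^2)$ and give mass at least $\gamma d/2$ to $[-d,d]$. This set is weakly closed. Its densities are at most $1/d$, and on $[-d,d]$ they have a positive lower bound that depends only on $\gamma$ and $d$.

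\subsection{The paths that fail}

Fix a sequence $\iota_N\to0$ and parameters $\eta,L,K$. Put
$$\theta=\exp(-1.8^K),$$
and let $V$ be a set of $\lfloor\theta N\rfloor$ sites. We use the following terms for states in $\{\pm1\}^N$.
\begin{itemize}
\item A {\em path} is a sequence $x_0,\dots,x_K$ with $x_{s+1}=\sgn Ax_s$ outside $V$. Its values on $V$ are arbitrary.
\item A state $x$ is {\em smooth} if $Ax$ can be changed on $V$ so that its empirical law is within Kolmogorov distance $2\iota_N$ of $\mathcal S$.
\item Given a label $\lambda\in\{\pm1\}^N$, a state $x$ is {\em $\lambda$-good at time $t$} if the empirical law of $(\lambda,\xi^{t+1},h_t^{(L)},Ax)$ is within $\eta$ of that of $(\lambda,\xi^{t+1},h_t^{(L)},h_t^{(L)}+\sqrt vz)$. It is {\em good} if this holds without the label.
\item A path {\em fails}, for given $t$ and $\lambda$, if $x_s$ is smooth and good at time $t+s$ for all $s<K$, while $x_K$ is not $\lambda$-good at time $t+K$.
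\end{itemize}

\begin{lemma}\label{porous}
Fix $d$ and $c_1>0$. Take $\eta$ small, then $L$ large, then $K$ large. W.h.p., for all $t$, $V$, $\lambda$ and $x_0$, the states $x_1$ of the failing paths from $x_0$ can be covered by $N$ balls of radius $c_1\sqrt\theta$, centered in $\{\pm1\}^N$.
\end{lemma}

\begin{proof}
By cyclic symmetry it suffices to bound by $N^{-2}$ the probability of a violation on $\mathcal Q_N$ at $t=0$. Suppose that for arbitrarily large $K$ this bound fails for infinitely many $N$. For each such $K$ we obtain a limit space with infinitely many failing paths $x^j$. They share $V$, $\lambda$ and $x_0$, and $\|x^j_1-x^{j'}_1\|\ge c_1\sqrt\theta$ for $j\ne j'$. Below, $C$ does not depend on $\eta$, $L$ or $K$.

{\em Step 1. The fluctuations are Gaussian.} Pass to a subsequence along which $x^j_s$ tends weakly to some $u_s$, and put $\zeta_s^j=x_s^j-u_s$. We apply Lemma \ref{gauss}(b) to the $\zeta^j_s$, with
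$$\omega^j=(P_\cE\zeta^j_s,\Pi\zeta^j_s)_s,\qquad a^j=(1_Vx^j_s)_s,\qquad b=(\lambda,u_s,Au_s,\xi^{s+1},h_s^{(L)})_s .$$
The entropy of $a^j$ is at most $\theta^{0.98}$ for large $K$. Pass to a limit of the profiles and drop the index $j$. Write $\rho_s$ for the limit of $P_\cE\zeta_s^j$, and $h_s$ for that of $Ax_s^j$. Outside $V$ the field $h_s$ has a bounded density, so $x_{s+1}=\sgn h_s$ there. The limit profile is therefore causal, and it is $\beta$-Gaussian with $\beta=C\theta^{0.49}$. In addition,
\begin{equation}
\E[\zeta_s|b]=0,\qquad \|\rho_s\|^2=\E\rho_s\zeta_s,\qquad\|\rho_s\|_{10}\le C\|\rho_s\|. \label{rho}
\end{equation}

Put $\kappa_s=\|\zeta_s\|$, so that $\kappa_s^2=1-\|u_s\|^2$ and $\kappa_1\ge c_1\sqrt\theta/2$. Let $r_s=\|Z\zeta_s\|^2\le C\kappa_s^2$. The Gaussian $g_s=Z\zeta_s+Z'\zeta_s$ is independent of the input and has variance $v_s=r_s+\Delta^2\kappa_s^2$. By (\ref{g1}),
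$$\|h_s-Au_s-g_s\|\le e_s:=\|\rho_s\|+\beta\kappa_s .$$

{\em Step 2. The fluctuations become macroscopic.} We prove by induction that
\begin{equation}
\kappa_s\ge\sqrt\theta/C,\qquad e_s\le\epsilon_s\kappa_s^{1.6},\qquad\kappa_{s+1}\ge\kappa_s^{0.51}/C, \label{ind}
\end{equation}
where $\epsilon_1=C\theta^{0.1}$ and $\epsilon_{s+1}=C\epsilon_s^{0.6}$. Since $0.6\times1.8>1$, we have $\max_{s\le K}\epsilon_s\to0$ as $K\to\infty$.

The variable $\zeta_1$ vanishes outside $V$. So (\ref{rho}) and H\"older's inequality give $\|\rho_1\|\le C\theta^{0.9}$, and the first two bounds hold for $s=1$. Assume them for some $s<K$, and put
$$x'=\sgn(Au_s+g_s),\qquad \zeta'=x'-f_{v_s}(Au_s).$$
The upper bound on the density and Chebyshev's inequality give
$$\phi:=\Pr(x_{s+1}\ne x')\le\theta+Ce_s^{2/3}\le C\epsilon_s^{2/3}\kappa_s^{16/15}.$$
Both $\zeta_{s+1}$ and $\zeta'$ are obtained by centering conditionally on $b$. Hence $\|\zeta_{s+1}-\zeta'\|_k\le4\phi^{1/k}$ for every real $k\ge1$.

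The lower bound on the density gives
$$\Pr(|Au_s+g_s|\le\sqrt{v_s})\ge\Pr(|h_s|\le\sqrt{v_s}/2)-4e_s^2/v_s\ge\kappa_s/C .$$
By (\ref{tail}) and Jensen's inequality, $\|\zeta'\|^2\ge\kappa_s^{1.02}/C$. This is much larger than $\phi$, which proves the third bound in (\ref{ind}), and with it the first for $s+1$.

Since $\zeta'$ has mean zero given the input, $\|\rho_{s+1}\|^2=\E\rho_{s+1}(\zeta_{s+1}-\zeta')$. Therefore
$$\|\rho_{s+1}\|\le C\phi^{0.9}\le C\epsilon_s^{0.6}\kappa_s^{0.96}\le C\epsilon_s^{0.6}\kappa_{s+1}^{1.6}.$$
Also $\beta\kappa_{s+1}\le C\theta^{0.19}\kappa_{s+1}^{1.6}$. This completes the induction.

Since $0.51\times1.8<1$, there is a $\kappa>0$, independent of $\eta$ and $L$, such that $\kappa_s^2\ge\kappa$ and $r_s\le1/\kappa$ on a final time interval whose length tends to infinity with $K$. We fix $\eta\le\eta_0/2$, with $\eta_0$ from Lemma \ref{rigid}.

{\em Step 3. The weak limit follows a mean orbit.} As $K\to\infty$, we have $\|u_{s+1}-f_{v_s}(Au_s)\|\le2\sqrt\phi\to0$. Integration by parts gives $P_\Gamma\zeta'=U_sZ\zeta_s$, with $U_s=\E f'_{v_s}(Au_s)$. By (\ref{g2}), the pairs $(u_s,r_s)$ thus satisfy (\ref{mean}) up to $o(1)$ on the final interval. Moreover, the law of $(b,h_s)$ is within $o(1)$ of that of $(b,Au_s+\sqrt{v_s}z)$.

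For each $K$ these facts, together with the failure of the paths, give finitely many approximate statements about the $u_s$. Choose one $N$ so large that representing vectors satisfy them, and that the first $K$ conditions of Lemma \ref{limit} hold. Relabel the patterns so that the final time is $0$. The chosen realizations form a new regular sequence. In its limit space we obtain an exact mean orbit $(u_s,r_s)_{s\le0}$.

Use $Au_s+\sqrt{v_s}z$ in place of $Ax$ in the definition of a good state. The distance in that definition is then at most $\eta$ for $s<0$, and with the label it is at least $\eta$ for $s=0$. Take $L$ so large that replacing $h^{(L)}_s$ by $\bar h_s$ moves these laws by at most $\eta/4$. Lemma \ref{rigid} applies, and gives $Au_0=\bar h_0$ and $v_0=v$. The distance at $s=0$ is then at most $\eta/4$, a contradiction.
\end{proof}

\subsection{The noise left in the couplings}

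Let $\cF_t$ be generated by the patterns, the $c_{ij}$ and $\sigma(0),\dots,\sigma(t)$. Each observed sign confines one row $w_i$ to a half-space. Given $\cF_t$, the rows are therefore independent. The law $\pi_{i,t}$ of $w_i$ is the standard Gaussian law restricted to a convex set, whose Gaussian mass we call $g_{i,t}$.

Such a law $\pi$ satisfies the Poincar\'e inequality with constant $1$. It also satisfies the transport inequality $\mathcal W_2(\pi',\pi)^2\le2\,{\rm KL}(\pi'\|\pi)$, where $\mathcal W_2$ is the Wasserstein distance for the unnormalized Euclidean norm \cite{BL}.

The ratio $g_{i,t+1}/g_{i,t}$ is the conditional probability of the observed sign. Its inverse thus has conditional mean at most $2$. By Markov's inequality, w.h.p.
\begin{equation}
g_{i,t+1}\ge N^{-3}g_{i,t},\qquad g_{i,t}\ge2^{-t}N^{-3}\qquad\text{for all $i$ and }t\le Mp. \label{mass}
\end{equation}

Let $\Lambda_{i,t}$ be the set of $j$ for which $w_{ij}$ has variance less than $\tau$ under $\pi_{i,t}$. Relative entropy with respect to a product law is superadditive, so
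$$\log(1/g_{i,t})\ge\tfrac12|\Lambda_{i,t}|\,[\log(1/\tau)-1].$$
We fix $\tau$ so small that (\ref{mass}) implies $|\Lambda_{i,t}|\le\gamma\sqrt v\,N$ for $t\le Mp$. At bounded times, $|\Lambda_{i,t}|=O(\log N)$.

Put $t^-=\max(t-K,0)$ and $\nu_j(t)={\rm Var}(\sigma_j(t+1)|\cF_t)$. Consider two statements.
\begin{itemize}
\item[(I$_t$)] For every $i$, the law of $h_i(t)$ given $\cF_t$ is within Kolmogorov distance $\iota_N$ of a convolution with $N(0,d^2)$.
\item[(II$_t$)] For every $i$, at least $\gamma dN$ sites $j\notin\Lambda_{i,t^-}$ have $|h_j(t)|\le d$.
\end{itemize}
The first says that, to an observer of the trajectory, the network behaves as if it had a positive temperature. It holds at $t=0$ if $d\le\varepsilon$.

\begin{lemma}\label{noise}
If $d$ is small, there are $c_1>0$ and $\iota_N\to0$ such that the following holds w.h.p.\ for each fixed $K$. For all $t\le Mp$, the statements {\rm (I$_t$)} and {\rm (II$_t$)} together imply {\rm (I$_{t+1}$)}. They also imply that $\sum_j\nu_j(t)\ge8c_1^2N$, and that the empirical law of $h(t)$ is within Kolmogorov distance $2\iota_N$ of $\mathcal S$.
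\end{lemma}

\begin{proof}
Given $\cF_t$, the fields are independent. By Hoeffding's inequality, the fractions of sites in (II$_t$) and the empirical distribution functions are within $N^{-1/3}$ of their conditional means, for all $i$ and $t$. This gives the last assertion.

By (I$_t$) and (\ref{tail}), $\Pr(|h_j(t)|\le d\,|\cF_t)\le C\nu_j^{0.99}+o(1)$. Jensen's inequality and (II$_t$) then give
\begin{equation}
N^{-1}\sum_{j\notin\Lambda_{i,t^-}}\nu_j\ge d^{1.02}/C, \label{var}
\end{equation}
with $C$ independent of $d$. This defines $c_1$.

To prove (I$_{t+1}$), fix $i$ and condition on $\cF_t$ and on $\sigma_i(t+1)$. This determines $\pi_{i,t+1}$, while the other coordinates of $\sigma=\sigma(t+1)$ remain independent. Let $y$ be a centered sample from $\pi_{i,t+1}$, independent of $\sigma$. Up to a translation, the law we need is that of $\varepsilon\,y\cdot\sigma/\sqrt N$ at fixed $\sigma$.

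Put $\Theta=N^{-1}\sum_{j\ne i}\nu_j\E y_j^2$. By (\ref{mass}) and the transport inequality, $\mathcal W_2(\pi_{i,t+1},\pi_{i,t^-})^2=O(\log N)$. Replacing the first law by the second therefore changes $\sqrt\Theta$ by $o(1)$. From (\ref{var}) we obtain
$$\Theta\ge\tau d^{1.02}/C-o(1)\ge d^2/\varepsilon^2,$$
provided that $d$ is small. This inequality is what allows the noise to sustain itself.

By the Poincar\'e inequality, $N^{-1}\sum_{j\ne i}\nu_jy_j^2$ concentrates at $\Theta$, and the $y_j$ have bounded third moments. Apply the central limit theorem to $\sigma$ at fixed $y$. It shows that the law of $y\cdot\sigma/\sqrt N$, averaged over $\sigma$, is uniformly close to that of
$$y\cdot\E\sigma/\sqrt N+\sqrt\Theta\,z .$$

It remains to remove the average over $\sigma$. For a $1$-Lipschitz function $\phi$, the map $\sigma\mapsto\E_y\phi(y\cdot\sigma/\sqrt N)$ is $1$-Lipschitz for $\|\cdot\|$, since $y$ has covariance at most the identity. For a product law on the cube, the Hamming neighborhood of radius $N^{3/4}$ of a set of measure $1/2$ has measure at least $1-e^{-\sqrt N/C}$ \cite{Le}. So this map is within $CN^{-1/8}$ of its mean, outside an event of probability $2e^{-\sqrt N/C}$. Apply this to polynomially many ramp functions that approximate indicators of half-lines, and to all $i$ and $t$. The statement (I$_{t+1}$) follows.
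\end{proof}

\subsection{Proof of Theorem 1}

Take $d$, $c_1$ and $\iota_N$ from Lemma \ref{noise}. Take $\eta\ll\gamma d$ and $L$ as in Lemma \ref{porous}. Choose $t_0$ so that for $t\ge t_0$ the distance in (\ref{start}) and $|m_t-m|$ are at most $\eta/8$. Finally take $K$ large.

Let $V$ be a uniformly random set of $\lfloor\theta N\rfloor$ sites, independent of the network. Let $\tilde A$ be obtained from $A$ by replacing the rows $w_i$ with $i\in V$ by independent copies. It has the same law as $A$. We use the definitions of Sec.~4.1 and Lemma \ref{porous} for $\tilde A$. The matrices agree in the rows outside $V$, so any $K+1$ consecutive states of the trajectory form a path for $\tilde A$.

The following three facts hold w.h.p.
\begin{enumerate}
\item At every $t\le Mp$ at which (I$_t$) and (II$_t$) hold, $\sigma(t)$ is smooth and
\begin{equation}
\sum_{j\in V}\nu_j(t)\ge4c_1^2\theta N. \label{V}
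\end{equation}
This follows from Lemma \ref{noise} and Hoeffding's inequality for the sample $V$.
\item For all $t$, the empirical law of $(\xi^{t+1},h_t^{(L)})$ is within $o(1)$ of its limit. This follows from Sec.~3.2, the remark after Lemma \ref{limit}, and a union bound over $t$ modulo $p$.
\item The statement (II$_t$) holds for $t<t_0+K$, and $\sigma(t)$ is good for $t_0\le t<t_0+K$. This follows from the theory at fixed times and (\ref{start}). Passing from $A$ to $\tilde A$ changes $h_t^{(L)}$ outside $V$ by at most $C_L\sqrt\theta$ in norm, which is negligible for large $K$.
\end{enumerate}

Let $t_0+K\le t\le Mp$. Condition on $\cF_{t-K}$, on $V$ and on $\tilde A$. The signs $\sigma_j(t-K+1)$ with $j\in V$ are still independent, with variances $\nu_j(t-K)$. If (\ref{V}) holds at time $t-K$, the state $\sigma(t-K+1)$ lies in a given ball of radius $c_1\sqrt\theta$ with probability at most $e^{-N/C}$.

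As labels we use the $\pm1$ indicators of the $N$ sets $\Lambda_{i,t-K}$, and the states $\sigma(t-kp+1)$ with $k\ge1$ and $t-kp\ge t_0$. The conditioning determines these labels, and hence the balls of Lemma \ref{porous} for the paths from $\sigma(t-K)$. There are only polynomially many times, labels and balls. So w.h.p.\ no segment of the trajectory that starts at a time satisfying (\ref{V}) is a failing path for any of these labels.

We now argue by induction on $t$. Suppose that (I) and (II) hold before time $t$, and that the states from $t_0$ to $t-1$ are good. Then (I$_t$) holds by Lemma \ref{noise}. The segment from $t-K$ to $t$ does not fail, so $\sigma(t)$ is $\lambda$-good for each label. In particular it is good.

To verify (II$_t$), note that $|h_t^{(L)}+\sqrt vz|\le d/2$ has probability at least $4\gamma d-C\eta$. The sites of $\Lambda_{i,t-K}$ contribute at most $\gamma d$ to it, because $\sqrt vz$ has density at most $1/\sqrt v$. Goodness for the corresponding label then gives (II$_t$), since $\eta,\theta\ll\gamma d$. This completes the induction.

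Goodness gives $\langle\xi^{t+1},\sigma(t+1)\rangle=m+O(\eta)$ for all $t_0\le t\le Mp$. Earlier times were treated in Sec.~3.2. Since $\eta$ is arbitrary, (a) follows.

For (b), let $t'=t-kp\ge t_0$, so that $h_t^{(L)}=h_{t'}^{(L)}$. We use the label $\sigma(t'+1)$ at time $t$, and then goodness at time $t'$:
\begin{align*}
\langle\sigma(t+1),\sigma(t'+1)\rangle&=\langle f_v(h^{(L)}_{t'}),\sigma(t'+1)\rangle+O(\eta)\\
&=\|f_v(h^{(L)}_{t'})\|^2+O(\eta)=q+O(\eta).
\end{align*}
This proves Theorem 1. \qed

\section{Summary and conclusions}

With an arbitrarily weak static Gaussian noise in the couplings, the deterministic sequence processing network follows the layered-network recursion through any fixed number of complete cycles, provided that the recursion tends to a stable fixed point. The threshold (\ref{ac}) is therefore the capacity for recalling the whole sequence from its first pattern, at every fixed connectivity.

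The recall is periodic only at the macroscopic level. The equation $q=\psi(q)$ always has the frozen solution $q=1$, but the overlap between different passes takes the other value, $q<1$. For $c=1$ and $\varepsilon\to0$, this is the equation for the persistent correlation in \cite{DCS} at $T=0$. For $c<1$ it differs from the one in \cite{Th}, where the dilution noise is local in time. A static dilution also contributes to the covariance at unequal times, through the term $\Delta^2q_s$ in (\ref{pair}).

Two cases are not covered. One is $\varepsilon=0$, where the disorder is discrete and the convexity used in Sec.~4.2 is lost. The other is that of times much longer than $N$, such as $N^{1+a}$ with $a>0$, which would require rates in our compactness arguments.

\end{document}
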